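# Common random numbers remove exactly one dimension: the fine-level limit of synchronized step multilevel Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SYNCE coupling drives random walk Metropolis chains at two model fidelities with the same random numbers. We ask how much of the state of such a chain its random numbers determine. For smooth, light-tailed targets on $\mathbb R^d$, we prove that the conditional law of the stationary state, given all past random numbers, has exact dimension $d-1$. It is a point mass when $d=1$. This random measure describes the limit of SYNCE as the posteriors merge. For $d\ge2$, the limiting correlation is strictly below one for every non-constant Lipschitz output. We also determine the order of the level-wise variance. With model discrepancy $\epsilon$ and resynchronization weight $\omega$, it is $\epsilon/(\epsilon+\omega)$ for $d\ge2$, and is smaller by a logarithmic factor for $d=1$. No convexity is assumed.

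**Keywords:** Markov chain Monte Carlo, multilevel Monte Carlo, coupling, sample measure, Hausdorff dimension

## 1. Introduction

Posterior expectations in Bayesian inverse problems are expensive, because every Markov chain Monte Carlo (MCMC) step requires a model evaluation. Multilevel MCMC (ML-MCMC) lowers this cost by estimating differences between consecutive fidelities with coupled chains [2]. Its efficiency depends on how quickly the variance of these differences decays along the hierarchy.

Muchandimath and Gorodetsky [1], building on Pinto and Neal [3], propose SYNCE, in which two random walk Metropolis chains share their increments and acceptance variables. They observe that the correlation levels off below one at fine levels, and they add resynchronization steps to raise it. They leave open whether the variance decay required by the complexity theorem holds.

At fine levels the two targets are nearly identical, and the random numbers are the only link between the chains. This leads to the question studied here: *how much of the state of a Metropolis chain is determined by its random numbers?*

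Several lines of work bear on this question. Madrigal-Cianci et al. [4] prove variance decay for independent proposals, and Madrigal-Cianci [5] computes the leading constant for transported independent proposals. In those couplings, a single joint acceptance erases the past. For random walk proposals, Neal [6] examines heuristically how the distance between coupled chains stalls. Papp and Sherlock [7] show that common random numbers fail to contract for a standard Gaussian target in the limit $d\to\infty$.

In random dynamics, the law of the state given the past noise is called the sample measure. For suitably nondegenerate random diffeomorphisms, Ledrappier and Young [8] express its dimension through Lyapunov exponents. A Metropolis update is a piecewise translation, so all its exponents vanish and their formula would suggest dimension $d$.

The closest work is that of Gorodetski and Kleptsyn [9] on random double rotations of tori. They show that synchronization can occur on the circle and never occurs in higher dimensions. We use their mechanism: a separation $z$ persists for a time of order $1/|z|$, which is locally integrable exactly when $d\ge2$. In their model the separation is an autonomous Markov chain with an explicit invariant density, a structure that Metropolis chains lack. Their theorems do not address the dimension of the sample measure or the coupling of two different systems.

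The contributions of this paper are:

1. We prove that the sample measure of random walk Metropolis has exact dimension $d-1$ (Theorem 3.1). The main new step is the upper bound, which balances the cutting of small balls against their collisions.
2. We identify the fine-level limit of SYNCE and show that its correlation saturates below one in every dimension $d\ge2$ (Theorem 3.2).
3. We give matching upper and lower bounds on the variance of the level-wise estimator, uniformly in the discrepancy, the resynchronization weight and the sample size (Theorem 3.3).

## 2. Background

### 2.1. Random walk Metropolis and its sample measure

Let $\pi\propto e^{-U}$ on $\mathbb R^d$, with $\min U=0$. After a linear change of coordinates, the proposal increment has the standard Gaussian density $q$. Given independent $\eta_n\sim q$ and $u_n\sim\mathcal U(0,1)$, the chain is $X_n=f_n(X_{n-1})$, where
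$$
f_n(x)=x+\eta_n\mathbf 1\{u_n<\alpha(x,\eta_n)\},\qquad \alpha(x,\eta)=e^{-[U(x+\eta)-U(x)]^+}.
$$

Take the stationary version indexed by $\mathbb Z$. The *sample measure* $\nu$ is the conditional law of $X_0$ given $(\eta_k,u_k)_{k\le0}$. Conditioning on only the last $n$ pairs gives $(f_0\circ\dots\circ f_{-n+1})_\#\pi$. By martingale convergence, these measures converge weakly to $\nu$ almost surely. Since future random numbers are independent of $(X_0,\nu)$, stationarity gives
$$
\big(X_k,\,(f_k\circ\dots\circ f_1)_\#\nu\big)\overset{\rm law}{=}(X_0,\nu).\tag{1}
$$

Let $K_0$ be the kernel of the two-point motion $(x,y)\mapsto(f_1(x),f_1(y))$. It follows that
$$
\mu_*=\mathbb E[\nu\otimes\nu]
$$
is invariant for $K_0$ and is the weak limit of $(\pi\otimes\pi)K_0^n$.

### 2.2. SYNCE and resynchronization

At a given level, let $j=1,2$ index the fine and coarse models, with posteriors $\pi_j\propto e^{-U_j}$, $\min U_j=0$, and outputs $Q_j$. The coupled chain $Z_n=(X_n,Y_n)$ has the following kernel $K$.

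- With probability $1-\omega$, both chains propose the same increment $\eta\sim q$.
- With probability $\omega$, both propose the same point $\xi$, drawn from a continuous density $q^*$.

Each chain then applies its own Metropolis–Hastings test, using a common uniform variable. Baseline SYNCE is the case $\omega=0$. We write $P_j$ for the marginal kernels, $\alpha_j$ for the random walk acceptance probabilities, and $D_n=Y_n-X_n$.

The kernel $K$ is Feller and preserves the weakly compact convex set of couplings of $\pi_1$ and $\pi_2$. It therefore has an invariant law. Our results hold for every invariant law.

## 3. Theoretical analysis

In this section, we determine the dimension of $\nu$ and then turn to the multilevel estimator. Fix a limiting potential $U$ and a non-constant Lipschitz output $Q$.

**Assumption 3.1.** There are constants $M<\infty$ and $\bar\omega<1$, and a function $\psi$ with $\psi(t)\to\infty$ as $t\to\infty$, such that:

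- **(A.1)** The gradients of $U,U_1,U_2$ are $M$-Lipschitz.
- **(A.2)** $\langle x/|x|,\nabla U(x)\rangle\ge\psi(|x|)$ for $x\ne0$, and likewise for $U_1,U_2$.
- **(A.3)** For some $\epsilon\in[0,1]$ and $j=1,2$, we have $|\nabla U_j-\nabla U|+|Q_j-Q|\le\epsilon(1+|x|)$.
- **(A.4)** $\omega\le\bar\omega$. If $\omega>0$, then $\pi_j\le Mq^*$ and $q^*(x)\le Me^{-|x|^2/M}$.

Condition (A.2) is the tail condition of [1], made uniform across levels. Constants $c,C>0$, and those implied by $\asymp$, depend only on $d,U,Q$ and the fixed data in the assumptions. They do not depend on the level, $\epsilon$, $\omega$ or the sample size. We write $B(x,r)$ for an open ball, $B_R$ for the closed ball about the origin, and, for $R\ge2$,
$$
\mathcal K_R=\{(x,y)\in B_R\times B_R:\ |x-y|\ge1/R\}.
$$

### 3.1. Dimension of the sample measure

**Theorem 3.1 (Loss of one dimension).** *Let $U$ satisfy (A.1) and (A.2). If $d=1$, then $\nu$ is almost surely a point mass. If $d\ge2$, then for all $0<r\le1$ and $t\ge2$,*
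$$
\mathbb P\big(\nu(B(X_0,r))\ge t\,r^{d-1}\big)\le \frac Ct,\qquad
\mathbb P\big(\nu(B(X_0,r))\le r^{d-1}/t\big)\le \frac{C}{(\log t)^{1/4}}.\tag{2}
$$
*In every dimension, almost surely,*
$$
\lim_{r\to0}\frac{\log\nu(B(x,r))}{\log r}=d-1\quad\text{for $\nu$-almost every }x.
$$
*In particular, $\nu$ is singular and has Hausdorff dimension $d-1$.*

**Proof.** We use the lemmas of Appendix A with $U_1=U_2=U$ and $\epsilon=\omega=0$.

If $d=1$, the integral in Lemma A.4(iii) diverges. Every invariant law of $K_0$ therefore gives mass zero to each $\mathcal K_R$, so it lives on the diagonal. Applied to $\mu_*$, this shows that $\nu$ is a point mass. From now on, let $d\ge2$.

*Step 1: balls are not too heavy.* Start $K_0$ from $\pi\otimes\pi$, and let $\tau$ be the first time that $D$ changes. Grouping times according to the most recent change of $D$ gives
$$
\sum_{n=1}^N\mathbb P(|D_n|<r)\le N\,\mathbb P(|D_0|<r)+\sum_{k=1}^N\mathbb E\big[\mathbf 1\{D_k\ne D_{k-1},\,|D_k|<r\}\,\mathbb E_{Z_k}\tau\big].
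$$
Both marginals remain $\pi$. By Lemma A.2(ii) and (iv), each term of the last sum is at most $C\int_{|z|<r}|z|^{-1}dz\le Cr^{d-1}$. Also $\mathbb P(|D_0|<r)\le Cr^d$. Dividing by $N$ and applying the portmanteau theorem yields
$$
\mathbb E\,\nu(B(X_0,r))=\mu_*(|x-y|<r)\le Cr^{d-1}.\tag{3}
$$
This proves the first bound in (2). It also gives $\mu_*(\mathcal K_R^c)\le C/R$.

*Step 2: a ball is rarely cut.* Put $F=f_2\circ f_1$ and
$$
\mathcal C=\bigcup_{i=1,2}\big\{|u_i-\alpha(X_{i-1},\eta_i)|\le Mr|\eta_i|\big\},\qquad \mathbb P(\mathcal C)\le Cr.
$$
By (A.1), $|\alpha(x,\eta)-\alpha(y,\eta)|\le M|x-y||\eta|$. Outside $\mathcal C$, every point of $B(X_0,r)$ therefore makes the same two decisions as $X_0$. Thus $F$ translates this ball onto $B(X_2,r)$.

*Step 3: collisions add mass.* Let $\mathcal E_r(x,y)$ be the event that the orbit of $x$ accepts twice, the orbit of $y$ accepts and then rejects, and $|F(x)-F(y)|<r$. Define
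$$
J=\{y:\mathcal E_r(X_0,y)\text{ occurs}\},\quad a=\nu(B(X_0,r)),\quad b=\nu(J),\quad a'=F_\#\nu(B(X_2,r)).
$$
Outside $\mathcal C$, the set $J$ is disjoint from $B(X_0,r)$, so $a'\ge a+b$. By (1), however, $a'$ and $a$ have the same law. For every $h>0$ we obtain
$$
\mathbb E e^{-a/h}=\mathbb Ee^{-a'/h}\le\mathbb Ee^{-(a+b)/h}+Cr.
$$
Since $1-e^{-v}\ge ve^{-v}$, it follows that
$$
\mathbb E\big[b\,e^{-(a+b)/h}\big]\le Chr.\tag{4}
$$

Let $S=\{x:\nu(B(x,2r))\le h\}$. If $X_0\in S$, then $a\le h$. Since $J\subset B(X_0+\eta_2,r)$, we also have $b\le h$ whenever $J$ meets $S$. Hence
$$
b\,e^{-(a+b)/h}\ge e^{-2}\,\mathbf 1_S(X_0)\,\nu(J\cap S).
$$
Given $\nu$, the point $X_0$ has law $\nu$, and the two new updates are independent of both. So (4) gives
$$
\mathbb E\iint_{S\times S}\mathbb P(\mathcal E_r(x,y))\,\nu(dx)\,\nu(dy)\le Chr.
$$
By Lemma A.3(i), the integrand is at least $e^{-CR^2}r^d$ on $\mathcal K_R$, provided $r\le r_R:=cR^{-4}\le1$. Therefore
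$$
\mathbb P(X_0\in S)^2\le\mathbb E\,\nu(S)^2\le C/R+e^{CR^2}h\,r^{1-d}.\tag{5}
$$
Given $r'\le1$, take $r=r'r_R/2$ and $h=(r')^{d-1}/t$. Then
$$
\mathbb P\big(\nu(B(X_0,r'))\le (r')^{d-1}/t\big)^2\le C/R+e^{CR^2}/t.
$$
For large $t$, the choice $R=c\sqrt{\log t}$ proves the second bound in (2). For bounded $t$ that bound is trivial.

*Step 4: exact dimension.* Fix $\delta>0$ and apply (2) with $r_k=e^{-k^8}$ and $t=r_k^{-\delta}$. Both bounds are summable in $k$. Almost surely,
$$
r_k^{d-1+\delta}\le\nu(B(X_0,r_k))\le r_k^{d-1-\delta}
$$
for all large $k$. Since $\log r_{k+1}/\log r_k\to1$ and $\delta$ is arbitrary, monotonicity in $r$ gives the limit at $x=X_0$. The claim follows because $X_0$ has conditional law $\nu$. ∎

**Remark 1.** The exponent comes from a balance of two rates. A ball of radius $r$ travels intact for about $1/r$ steps. In each step it collects mean mass of order $r^d$ from points that made the opposite decision.

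### 3.2. The fine-level limit of SYNCE

**Theorem 3.2 (Correlation ceiling).** *Consider levels $\ell\to\infty$ satisfying Assumption 3.1, with $\omega=0$ and $\epsilon_\ell\to0$. If $d\ge2$, suppose that at each level the two posteriors are not translates of each other. Then any invariant laws $\mu_\ell$ of SYNCE converge weakly to $\mu_*$, and*
$$
\operatorname{Corr}_{\mu_\ell}\big(Q_1(X),Q_2(Y)\big)\longrightarrow\rho_*=\frac{\mathbb V[\nu(Q)]}{\mathbb V_\pi[Q]}.
$$
*Moreover, $\rho_*=1$ if $d=1$, and $\rho_*<1$ if $d\ge2$.*

The proof is in Appendix B. In the limit, the two states are conditionally independent draws from one random measure of dimension $d-1$. The ceiling $\rho_*$ is the fraction of the variance of $Q$ explained by the random numbers. It does not depend on how the hierarchy approaches $\pi$.

### 3.3. Resynchronization and variance decay

A lower bound on the variance requires that the two levels differ by more than a translation, since a translation leaves the increments unchanged. We quantify this as follows.

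- **(A.5)** There are a fixed ball $B_*$ and a fixed $c_*>0$ such that, for all $|z|\le1$ and $a\in\mathbb R$,
$$
\int_{B_*}|U_1(x)-U_2(x+z)-a|\,dx\ge c_*\epsilon.
$$

Put $\Lambda_1(t)=\log(1+1/t)$, and $\Lambda_d(t)=1$ for $d\ge2$.

**Theorem 3.3 (Sharp variance order).** *Suppose that (A.1)–(A.5) hold. There is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, $0\le\omega\le\bar\omega$ and $N\ge1$, every stationary coupled chain satisfies*
$$
\mathbb V\Big[\frac1N\sum_{n=1}^N\big(Q_1(X_n)-Q_2(Y_n)\big)\Big]\asymp\frac1N\cdot\frac{\epsilon}{(\epsilon+\omega)\,\Lambda_d(\epsilon+\omega)}.
$$

The proof is in Appendix B. The table lists the order of $N$ times this variance.

| Resynchronization weight | $d=1$ | $d\ge2$ |
|---|---|---|
| $0\le\omega\le\epsilon$ | $1/\log(1/\epsilon)$ | $1$ |
| $\epsilon\le\omega\le\bar\omega$ | $\epsilon/(\omega\log(1+1/\omega))$ | $\epsilon/\omega$ |
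| $\omega$ fixed and positive | $\epsilon$ | $\epsilon$ |

**Remark 2.** Under these assumptions, Theorem 3.3 decides the variance decay condition left open in [1]. Let $\epsilon_\ell$ decay geometrically, let the cost per step $\mathcal C_\ell$ grow geometrically, and let $v_\ell$ be the entry in the table. Ignoring the rounding of sample sizes, the least cost of reaching sampling variance $\mathrm{tol}^2$ has order [10]
$$
\mathrm{tol}^{-2}\Big(\sum_{\ell\le L}\sqrt{v_\ell\,\mathcal C_\ell}\Big)^2.
$$
For baseline SYNCE with $d\ge2$, this is $\mathrm{tol}^{-2}\mathcal C_L$, the order of single-level MCMC. For $d=1$, it is smaller only by a factor $L$. If $\inf_\ell\omega_\ell>0$, then $v_\ell\asymp\epsilon_\ell$ and the condition holds. Geometric variance decay is thus due to resynchronization.

## 4. Examples

We apply the results to the two Gaussian hierarchies of [1].

### 4.1. Shifting Gaussian

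Here $d=1$ and $\pi_\ell=\mathcal N(2^{2-\ell},1)$. After the coarse chain is shifted, SYNCE becomes the two-point motion of a single target. By the proof of Theorem 3.1, its only invariant law lives on the line $y-x=2^{2-\ell}$. The stationary correlation of the samples is therefore one.

A chain started off this line almost surely never reaches it, because changes of $D$ have a density. Convergence in total variation, as asserted in [1, Theorem 4.1], consequently fails for translates. We do not use that theorem.

### 4.2. Rotating-shifting Gaussian

Here $d=2$, and $\pi_\ell$ has mean $(2^{2-\ell},3^{2-\ell})$, variances $2$ and $1$, and covariance $2^{-\ell}$. For large $\ell$, Assumption 3.1 holds with $\epsilon_\ell\asymp2^{-\ell}$ and the resynchronization proposal of covariance $3I$ used in [1].

The quadratic polynomial $U_\ell(x)-U_{\ell-1}(x+z)$ has an $x_1x_2$ coefficient of order $2^{-\ell}$, which does not depend on $z$. Equivalence of norms on quadratic polynomials then gives (A.5).

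Theorem 3.2 proves the saturation observed in [1, Section 5.2.1]. Theorem 3.3 gives a level-wise variance of order $1/(1+2^\ell\omega_\ell)$.

## 5. Conclusions

The random numbers of a random walk Metropolis chain determine exactly one dimension of its state. On the line this synchronizes two chains, although the variance decays only logarithmically in the discrepancy. In higher dimensions, the remaining $d-1$ dimensions impose a correlation ceiling. Resynchronization makes the variance vanish precisely when $\omega_\ell/\epsilon_\ell\to\infty$.

Our results concern stationary chains with a fixed proposal covariance. They do not quantify burn-in or the dependence of the constants on $d$. They also leave intact the gains that SYNCE offers at coarse levels.

## Appendix A. Estimates for the coupled kernel

Assumption 3.1 is in force. All the potentials have their minimizers in a fixed ball, and
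$$
|\nabla U_j|\le C(1+|x|),\qquad |x|-C\le U_j\le C(1+|x|)^2.
$$
There is also $t_0>0$ such that, for all unit vectors $e$, all $|w|\le2$ and all $t\ge t_0$,
$$
\langle e,\nabla U_j(te+w)\rangle\ge1,\qquad\langle e,\nabla U_j(-te+w)\rangle\le-1.\tag{6}
$$
The same bounds hold for $U$.

Let $W_j=e^{\theta U_j}$, where $\theta\in(0,1/4]$ is small enough that $W_j^2\le Ce^{|x|^2/(2M)}$. Put $W(x,y)=W_1(x)+W_2(y)$. Then $\pi_j(W_j^2)\le C$, and $W$ dominates every polynomial up to a constant.

A step is a *split* if exactly one chain accepts. It is a *merge* if both accept a resynchronization proposal. The difference $D$ changes only at such steps. Define
$$
\tau=\inf\{n\ge1:D_n\ne D_0\},\qquad\phi(z)=\min(|z|,1)+\omega\mathbf 1_{z\ne0},
$$
$$
s(x,y)=\phi(y-x)+\epsilon(1+|x|)^2.
$$

**Lemma A.1 (Drift and splitting).** *There is $\lambda\in(0,1)$ such that:*

1. *$P_jW_j\le\lambda W_j+C$. If $|h|\le W_j^{1/2}$, then $|P_j^nh-\pi_j(h)|\le C\lambda^nW_j^{1/2}$.*
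2. *From any state, and for every Borel set $A$,*
$$
\mathbb P(\text{split})\le Cs,\qquad\mathbb E[W(Z_1);\text{split}]\le CsW,\qquad\mathbb P(\text{split},\,D_1\in A)\le Cs|A|.
$$
3. *From any state, a merge has probability at least $c\omega$.*

**Proof.** In a resynchronization step, (A.4) implies that chain $j$ accepts a point in $d\xi$ with probability at least $\pi_j(\xi)d\xi/M$. The uniform variable is shared and $\int\min(\pi_1,\pi_2)\ge c$, which gives (iii). For the same reason, such a step maps $W_j$ to at most $(1-1/M)W_j+C$.

For a random walk step we use the standard drift argument (cf. [11]). Write $\Delta_j(x,\eta)=U_j(x+\eta)-U_j(x)$. The step multiplies $W_j(x)$ on average by $\mathbb E\chi(\Delta_j)$, where
$$
\chi(t)=e^{\theta t-t^+}+1-e^{-t^+}.
$$
This function is bounded, with limits $0$ at $-\infty$ and $1$ at $+\infty$. We have $\Delta_j=\langle\nabla U_j(x),\eta\rangle+O(|\eta|^2)$ and $|\nabla U_j(x)|\ge\psi(|x|)$. The factor therefore tends uniformly to $1/2$ as $|x|\to\infty$, which proves the drift inequality.

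By Jensen's inequality, $W_j^{1/2}$ satisfies a drift inequality too. Moreover, $P_j(x,dx')\ge c_R\,dx'$ for $x,x'\in B_R$. Harris' theorem [12] states that a geometric drift inequality and a minorization on a sufficiently large sublevel set imply geometric convergence in the weighted supremum norm. Its constants depend only on those in the two hypotheses. Increasing $\lambda$ if necessary gives (i).

For (ii), conditions (A.1) and (A.3) give
$$
|\Delta_1(x,\eta)-\Delta_2(y,\eta)|\le M|y-x||\eta|+2\epsilon|\eta|(1+|x|+|\eta|).
$$
Consequently,
$$
\big(\alpha_1(x,\eta)-\alpha_2(y,\eta)\big)^+\le Cs\,(1+|\eta|)^2\,\alpha_1(x,\eta),
$$
and the opposite difference obeys the same bound with $\alpha_2(y,\eta)$ on the right. The three estimates for random walk steps follow from $\alpha_j(x,\eta)W_j(x+\eta)\le W_j(x)$ and $D_1=D_0\mp\eta$.

A resynchronization split with proposal in $d\xi$ has probability at most $\omega q^*(\xi)d\xi$. If $x=y$, this probability is also at most
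$$
|(U_1-U_2)(\xi)-(U_1-U_2)(x)|\,q^*(\xi)d\xi.
$$
In both cases it is at most $Cs(1+|\xi|)^2q^*(\xi)d\xi$. Finally, $D_1\in\{y-\xi,\xi-x\}$ and $W(Z_1)\le W(x,y)+W(\xi,\xi)$, so the same three estimates hold. ∎

Fix a ball $B$ containing $B_{t_0+1}$, and also $B_*$ when (A.5) is assumed. Take it large enough that $P_1W_1\le\frac{1+\lambda}2W_1$ outside $B$. Set
$$
H_z(x)=U_1(x)-U_2(x+z),\qquad\kappa(z)=\inf_{a\in\mathbb R}\int_B|H_z-a|\,dx.
$$

**Lemma A.2 (Holding times).** *For $|z|\le1$:*

1. *$\mathbb E_{x,x+z}\tau\le C(1+|x|)^2/(\kappa(z)+\omega\mathbf 1_{z\ne0})$.*
2. *There is $z_0$, independent of $z$, with $\kappa(z)\ge c|z-z_0|$. If $U_1=U_2$, then $z_0=0$. Under (A.5), $\kappa(z)\ge c(|z|+\epsilon)$.*
3. *If $|x|\le1$, then $\mathbb E_{x,x+z}\tau\ge c/(|z|+\epsilon+\omega)$.*
4. *From any state, and for Borel $A\subset B_1$,*
$$
\mathbb E\big[\mathbf 1\{\text{split},\,D_1\in A\}\,\mathbb E_{Z_1}\tau\big]\le CsW\int_A\frac{dz}{\kappa(z)+\omega}.
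$$

**Proof.** (i) For real $a,b$ in a fixed bounded interval,
$$
|e^{-a^+}-e^{-b^+}|+|e^{-(-a)^+}-e^{-(-b)^+}|\ge c|a-b|.
$$
Applying this to the moves $v\to v'$ and $v'\to v$ gives
$$
\int_B\mathbb P_{v,v+z}(\text{split})\,dv\ge c\iint_{B\times B}|H_z(v)-H_z(v')|\,dv\,dv'\ge c\kappa(z).
$$
From $X\in B$, a jointly accepted random walk step places $X$ in $B$ with density at least $c$. Together with Lemma A.1(iii), this shows that $D$ changes within two steps with probability at least $p_z=c(\kappa(z)+\omega\mathbf 1_{z\ne0})$.

Let $T_0$ be the first visit of $X$ to $B$, and let $T_{i+1}$ be its first visit at or after $T_i+2$. Outside $B$, Jensen's inequality gives $P_1U_1\le U_1-c$. Hence $\mathbb ET_0\le C(1+|x|)^2$, and $T_{i+1}-T_i$ has conditional mean at most $C$ given the past at $T_i$. Since $\mathbb P(\tau>T_i)\le(1-p_z)^i$,
$$
\mathbb E\tau\le\mathbb ET_0+\sum_{i\ge0}\mathbb E[T_{i+1}-T_i;\ \tau>T_i]\le C(1+|x|)^2+C/p_z.
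$$

(ii) Let $z\ne z'$ lie in $B_1$, and put $e=(z-z')/|z-z'|$. By (6), the function $U_2(\cdot+z)-U_2(\cdot+z')$ is at least $|z-z'|$ on $B(t_0e,1)$ and at most $-|z-z'|$ on $B(-t_0e,1)$. The triangle inequality gives
$$
\kappa(z)+\kappa(z')\ge c|z-z'|.
$$
Take $z'=z_0$, a minimizer of $\kappa$ on $B_1$. Under (A.5), take $z'=0$ and use $\kappa(0)\le C\epsilon\le C\kappa(z)$.

(iii) Lemma A.1 gives $\sup_k\mathbb E(1+|X_k|)^2\le C$. It follows that $\mathbb P(\tau=k)\le\delta:=C(|z|+\epsilon+\omega)$ for every $k$. Thus $\tau>1/(2\delta)$ with probability at least $1/2$.

(iv) In a split one chain stays put, so $|D_1|\le1$ implies $(1+|X_1|)^2\le CW(Z_0)$. Combine (i) with the density bound of Lemma A.1(ii). ∎

**Lemma A.3 (Collisions and accessibility).** *Let $R\ge2$ and $(x,y)\in\mathcal K_R$.*

1. *For the kernel $K_0$ and $r\le cR^{-4}$, we have $\mathbb P(\mathcal E_r(x,y))\ge e^{-CR^2}r^d$.*
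2. *There are $c_R,\epsilon_R>0$, independent of $(x,y)$, such that for $\epsilon\le\epsilon_R$ and Borel $A\subset B_R\times B_R$,*
$$
\mathbb P_{x,y}(D_3\ne D_4=D_5,\ Z_5\in A)\ge c_R|A|.
$$

**Proof.** (i) Write $z=y-x=he$ with $|e|=1$, so that $1/R\le h\le2R$. Consider the cylinder
$$
T=\{te+w:\ w\perp e,\ |w|\le1,\ -t_0-2h\le t\le t_0\}.
$$
A jointly accepted first step places $x$ at $v\in T$ with density at least $e^{-CR^2}$. Therefore
$$
\mathbb P(\mathcal E_r(x,y))\ge e^{-CR^2}\int_{|\eta-z|<r}\int_T\big(\alpha(v,\eta)-\alpha(v+z,\eta)\big)^+dv\,d\eta.
$$
Drop the positive part. At $\eta=z$ the inner integral telescopes. It equals the integral of $\alpha(\cdot,z)$ over the section $-t_0-2h\le t\le-t_0-h$, minus its integral over the section $t_0\le t\le t_0+h$.

By (6), $\alpha(\cdot,z)=1$ on the first section and $\alpha(\cdot,z)\le e^{-h}$ on the second. The difference is at least $ch(1-e^{-h})\ge cR^{-2}$. Moving $\eta$ by at most $r$ changes the inner integral by at most $CR^2r$. This proves (i).

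(ii) Call $(z,\eta)$ *admissible* if $\alpha(v,\eta)>\alpha(v+z,\eta)$ for some $v$. A split at $(v,v+z)$ can then change the difference from $z$ to $z-\eta$. Admissibility is an open condition. It holds whenever $z\ne0$ and $\eta$ is a positive multiple of $z$. Indeed, by (6), $\alpha(kz,\eta)$ equals one for very negative integers $k$ and is below one for large $k$.

Let $z=y-x$, and fix an endpoint with difference $z'$. Choose $\zeta\ne0$ so small that $(z,z-\zeta)$ is admissible. If $z'\ne0$, take $\zeta$ to be a negative multiple of $z'$. Then $(\zeta,\zeta-z')$ is also admissible. The endpoint is reached in five random walk steps: a joint move, a split to difference $\zeta$, a joint move, a split to difference $z'$, and a joint move.

Given the increments, the probability of these decisions under $K_0$ is positive on this path. It is continuous in the increments and the starting point. It changes by $O(\epsilon)$, locally uniformly, when $U$ is replaced by $U_1,U_2$. The five steps are all random walk steps with probability at least $(1-\bar\omega)^5$.

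For fixed $\eta_1,\eta_2,\eta_3$ and these decisions, the map $(\eta_4,\eta_5)\mapsto Z_5$ is a volume-preserving affine bijection. We obtain a positive lower bound on the density for nearby starting points, nearby endpoints and small $\epsilon$. Compactness completes the proof. ∎

**Lemma A.4 (Stationary balance).** *Let the chain be stationary with law $\mu$, and put $m=\mathbb E\phi(D_0)+\epsilon$.*

1. *$\mu(sW)\le Cm$.*
2. *For Borel $A$,*
$$
\mathbb P(D_0\in A,\ \tau<\infty)=\mathbb E\big[\mathbf 1\{D_0\ne D_1\in A\}\,\mathbb E_{Z_1}\tau\big].\tag{7}
$$
*If $A\subset B_1\setminus\{0\}$, this is at most $Cm\int_A(\kappa(z)+\omega)^{-1}dz$.*
3. *If $\epsilon\le\epsilon_R$, then*
$$
\mathbb P(D_0\ne0)\ge c_R\,\mu(\mathcal K_R)\int_{B_1}\frac{dz}{|z|+\epsilon+\omega}.
$$

**Proof.** (i) The marginals are $\pi_1,\pi_2$, so it suffices to bound the finite number $I=\mathbb E[W(Z_0)\phi(D_0)]$. Let $\sigma$ be the first split. Before $\sigma$, the difference is $D_0$ or $0$, and so $\phi(D_n)\le\phi(D_0)+2\cdot\mathbf 1_{\sigma\le n}$.

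Lemma A.1 gives $K^iW\le\lambda^iW+C$ and, for $k\le n$,
$$
\begin{aligned}
\mathbb E[W(Z_n);\sigma=k]&\le C\,\mathbb E\big[(\lambda^{n-k}W(Z_{k-1})+1)\big(\phi(D_0)+\epsilon(1+|X_{k-1}|)^2\big)\big]\\
&\le C\lambda^nI+Cm.
\end{aligned}
$$
By stationarity, $I=\mathbb E[W(Z_n)\phi(D_n)]\le C(n+1)(\lambda^nI+m)$. Choose $n$ with $C(n+1)\lambda^n\le1/2$.

(ii) This is a form of Kac's formula. Put $a_n=\mathbb P(D_0=\dots=D_n\in A)$. Stationarity gives
$$
a_n-a_{n+1}=\mathbb E\big[\mathbf 1\{D_0\ne D_1\in A\}\,\mathbb P_{Z_1}(\tau>n)\big].
$$
Summing over $n\ge0$ proves (7). A nonzero difference can be entered only by a split, so the upper bound follows from (i) and Lemma A.2(iv).

(iii) By (7) and stationarity,
$$
\mathbb P(D_0\ne0)\ge\mathbb E\big[\mathbf 1\{D_3\ne D_4=D_5\ne0\}\,\mathbb E_{Z_5}\tau\big].
$$
Restrict to $Z_0\in\mathcal K_R$, $|X_5|\le1$ and $|D_5|\le1$. Then apply Lemmas A.3(ii) and A.2(iii). ∎

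## Appendix B. Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** The laws $\mu_\ell$ are tight. For bounded continuous $h$, the function $K_0h$ is continuous, and (A.3) gives
$$
|Kh-K_0h|\le C\epsilon_\ell(1+|x|+|y|)\|h\|_\infty.
$$
Every limit point $\mu$ is therefore invariant for $K_0$, with both marginals $\pi$. If $d=1$, the proof of Theorem 3.1 shows that $\mu$ lives on the diagonal, so $\mu=\mu_*$.

Let $d\ge2$. The posteriors are not translates, so each $H_z$ is non-constant on some ball. The proof of Lemma A.2(i), with $B$ enlarged accordingly, shows that $\tau<\infty$ almost surely when $|D_0|\le1$. Changes of $D$ have a density, so (7) gives $\mu_\ell(D=0)=0$. Lemmas A.4(ii) and A.2(ii) now yield
$$
\mu_\ell(|D|<r)\le C\int_{|z|<r}\frac{dz}{|z-z_0|}\le Cr^{d-1},\qquad r\le1.
$$
Hence $\mu$ gives no mass to the diagonal. By (3), neither does $\mu_*$.

The complement of the diagonal is absorbing for $K_0$, and Lemma A.3(ii) makes $K_0$ Lebesgue-irreducible there. An irreducible chain has at most one invariant probability measure [13, Chapter 10], so $\mu=\mu_*$. The same lemma shows that $\mu_*$ has full support in $\mathbb R^{2d}$.

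In every dimension, (A.3) and the uniform moment bounds give convergence of the variances and the covariance. Under $\mu_*$, the covariance is $\mathbb V[\nu(Q)]$, and
$$
2(1-\rho_*)\,\mathbb V_\pi[Q]=\int\big(Q(x)-Q(y)\big)^2d\mu_*.
$$
This integral vanishes for $d=1$. For $d\ge2$ it is positive, by full support. ∎

**Proof of Theorem 3.3.** Let $\mu$ and $m$ be as in Lemma A.4, and put
$$
p=\mu(D\ne0),\qquad\Lambda=\int_{B_1}\frac{dz}{|z|+\epsilon+\omega}\asymp\Lambda_d(\epsilon+\omega).
$$
By Lemma A.2, $\kappa(z)\ge c(|z|+\epsilon)$ on $B_1$, and $\tau<\infty$ almost surely when $|D_0|\le1$.

*Step 1: the mass off the diagonal.* We compare the flows into and out of the diagonal, in the spirit of [4]. By Lemma A.1,
$$
c\omega p\le\mathbb P(D_0\ne0=D_1)=\mathbb P(D_0=0\ne D_1)\le C\epsilon.
$$
The diagonal is almost surely entered by a merge, at a point proposed from $q^*$. Thus (7) with $A=\{0\}$ and Lemma A.2(i) give $1-p\le C\omega p/\epsilon$. Together with $p\le1$, these bounds yield
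$$
p\asymp\epsilon/(\epsilon+\omega).\tag{8}
$$

*Step 2: the order of $m$.* Lemma A.4(ii) gives
$$
p\le\mu(|D|>1)+Cm\Lambda\le Cm\Lambda.
$$
We claim that $\mathbb E\phi(D)\ge cm$. If $\omega\ge\epsilon$, then $\mathbb E\phi(D)\ge\omega p\ge c\epsilon$. If $\omega<\epsilon$, then $p\ge c$, so $m\ge c/\Lambda\ge2\epsilon$ for small $\epsilon$. Either bound proves the claim.

Split $\mathbb E\phi(D)$ over $\mathcal K_R$, the set $\{0<|D|<1/R\}$, and the complement of $B_R\times B_R$. Lemma A.4(ii) controls the second part and Lemma A.4(i) controls the third, giving
$$
cm\le2\mu(\mathcal K_R)+Cm/R.
$$
So $\mu(\mathcal K_{R_0})\ge cm$ for a fixed large $R_0$. For small $\epsilon$, Lemma A.4(iii) then gives $p\ge cm\Lambda$. We conclude that
$$
m\asymp p/\Lambda.\tag{9}
$$

Put $\Phi(x,y)=Q_1(x)-Q_2(y)$ and $S_N=\sum_{n=1}^N\Phi(Z_n)$. By (8) and (9), it remains to prove $\mathbb V[S_N]\asymp Nm$.

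*Step 3: the upper bound.* We have $|\Phi|\le CsW^{1/2}$. Since $\Phi$ is a difference of functions of one coordinate, Lemma A.1(i) gives $|K^k\Phi-\mu(\Phi)|\le C\lambda^kW^{1/2}$. Thus
$$
|\operatorname{Cov}(\Phi(Z_0),\Phi(Z_k))|\le C\lambda^k\mu(sW)\le C\lambda^km.
$$
Summing the covariances gives $\mathbb V[S_N]\le CNm$.

*Step 4: the lower bound.* The martingale increments of $S_N$ are orthogonal, so
$$
\mathbb V[S_N]\ge\sum_{k=1}^N\mathbb E\,\mathbb V[G_k(Z_1)\mid Z_0],\qquad G_k=\sum_{i=0}^{k-1}K^i\Phi.\tag{10}
$$
Here $G_k(x,y)$ equals $g_k(x)$ plus a function of $y$, where
$$
g_k=\sum_{i=0}^{k-1}P_1^i\bar Q_1,\qquad\bar Q_1=Q_1-\pi_1(Q_1).
$$

For small $\epsilon$, we have $\|\bar Q_1\|_{L^2(\pi_1)}\ge c$. The identity $(I-P_1)g_k=\bar Q_1-P_1^k\bar Q_1$ and Lemma A.1(i) show that $\mathbb V_{\pi_1}[g_k]\ge c$ for $k=1$ and for all $k\ge k_0$, with $k_0$ fixed. At least $N/k_0$ indices $k\le N$ are of this kind.

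Also $|g_k|\le CW_1^{1/2}$, so the tails contribute uniformly little to
$$
2\,\mathbb V_{\pi_1}[g_k]=\iint(g_k(x)-g_k(x'))^2\,d\pi_1\,d\pi_1.
$$
Since $\pi_1\le C$, there is a fixed radius $a$ such that, for all these indices,
$$
\inf_{t\in\mathbb R}\int_{B_a}(g_k-t)^2dx\ge c.\tag{11}
$$

We next find states from which $X$ can move anywhere in $B_a$ while $Y$ stays put. Fix a unit vector $e$ and let $x_*=-(a+2)e$. For $b>0$, let $y_*$ minimize $U(y)-b\langle e,y\rangle$. It exists by (A.2), and $\nabla U(y_*)=be$. Put $O=B(x_*,1)\times B(y_*,1)$.

If $(x,y)\in O$ and $x+\eta\in B_a$, then $\langle e,\eta\rangle\ge1$ and $|\eta|\le2a+3$. Hence
$$
U(y+\eta)-U(y)\ge b-M(2a+4)^2,
$$
while $\alpha(x,\eta)$ has a positive lower bound independent of $b$. For a fixed large $b$ and small $\epsilon$, it follows that $\alpha_1(x,\eta)-\alpha_2(y,\eta)\ge c$. In other words,
$$
K((x,y),\cdot)\ge c\,\mathrm{Leb}|_{B_a}\otimes\delta_y\qquad\text{for }(x,y)\in O.
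$$

By (11), the conditional variance in (10) is at least $c$ on $O$ for each of the chosen indices. Finally, fix $R\ge R_0$ with $O\subset B_R\times B_R$. For small $\epsilon$, Lemma A.3(ii) gives $\mu(O)\ge c\,\mu(\mathcal K_R)\ge cm$. Therefore $\mathbb V[S_N]\ge cNm$. ∎
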